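# Higher order predictors that leave the wide neighborhood of the central path: an exponential gain and an exponential lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the second corrector-predictor algorithm of Potra, only the trial points of a line search are tested for membership in the $\mathcal N_\infty^-$ neighborhood. The arc between two iterates may therefore leave the neighborhood, and the exponential lower bounds for path-following methods do not apply. We study what such jumps can achieve in linear programming. A predictor step of order one or two can always be replaced by a segment in a slightly wider neighborhood. For order three we construct problems with real data and $N$ variables on which Potra's algorithm, with suitable parameters and starting point, achieves in one iteration a gap reduction that requires $2^{\Omega(N)}/d$ polynomial arcs of degree $d$ inside the neighborhood. The worst case nevertheless remains exponential. On an explicit problem with $n=4r+2m+2$ variables, reaching an accuracy of $O(2^r\log n)$ bits takes at least $2^r/(4m+8)$ steps. This holds even if each predictor searches the whole span of the first $m$ predictor directions, and each corrector moves anywhere in a fixed wide neighborhood while reducing the gap by at most a fixed factor.

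**Key words.** linear programming, interior-point algorithm, wide neighborhood, higher order predictor, line search, lower bound

## 1. Introduction

Higher order interior point methods use one matrix factorization to compute several derivatives of a weighted central path. They have been used to improve iteration bounds [8, 6, 13] and to obtain superlinear convergence without strict complementarity [11]. Potra [10] achieved both aims with two corrector-predictor algorithms acting in the wide neighborhood $\mathcal N_\infty^-$. If the order is $\Omega(\log n)$, both need $O(\sqrt n\log(1/\varepsilon))$ iterations to multiply the duality gap by $\varepsilon$.

The two algorithms differ in their line searches. The predictor of Algorithm 1 stops when its arc first leaves the neighborhood. Algorithm 2 evaluates the arc on a grid and keeps the best acceptable point. In discussing the corrector, Potra observes that the acceptable step-lengths may form several intervals, and suggests that searching past the first one may help [10, Section 6]. The iteration bounds proved for the two algorithms are the same.

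For lower bounds the difference matters. Allamigeon, Benchimol, Gaubert and Joswig [1] constructed linear programs on which every polygonal curve through the wide neighborhood has exponentially many segments. This covers layered least squares methods [12], and it has been extended to general self-concordant barriers [3, 14]. Conversely, Allamigeon, Dadush, Loho, Natura and Végh [2] gave a method whose iteration count is within a polynomial factor of the least number of such segments, which is measured by the *straight line complexity*. All these lower bounds concern trajectories that stay near the central path between iterates. They do not restrict an arc that leaves the neighborhood, or even the feasible set, and returns further down the path.

We prove three results about such steps.

First, Taylor predictors of order at most two remain subject to the straight line lower bounds (Proposition 1).

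Second, this fails at order three. Any sufficiently long piece of any central path can be reproduced, up to polynomial factors, in a linear program of proportional dimension in which one cubic predictor step joins its two ends (Theorem 2). As a consequence, Algorithm 2 can be exponentially faster than every method that follows arcs of polynomially bounded degree inside the neighborhood (Theorem 3). These examples have finely tuned real data and say nothing about typical behavior.

Third, and this is the main result, jumps do not remove the exponential worst case (Theorem 1). We let the predictor choose any acceptable point in the span of the first $m$ predictor directions at the current iterate, in the spirit of subspace searches such as [5, 7]. We let the corrector choose any point of the neighborhood, provided that it reduces the gap by at most a fixed factor. On an explicit problem with $n=4r+2m+2$ variables, each step then divides the gap by at most $n^{O(m)}$, over a range that takes at least $2^r/(4m+8)$ steps to cross. The bound is exponential in $n$ whenever $m/n$ stays below a constant less than $1/2$. For $m\ge n$ two steps always suffice. To our knowledge this is the first exponential lower bound for higher order predictors that places no condition on the predictor arc.

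Our hard problem is a variant of the one in [1], and the oscillation of its central path is the idea of that paper. Some of its variables behave like $\sqrt\mu$ over a long range, as degenerate variables do in the work of Monteiro and Wright [9] on linear convergence. We add redundant constraints, which Deza, Nematollahi and Terlaky [4] used to bend the central path. Here they have a different purpose. After any step in the span of $m$ predictor directions, the relative values of their multipliers lie on the graph of one polynomial of degree $m$. Interpolation then shows that these multipliers cannot all become small.

Products, quotients and inequalities of vectors are understood componentwise, and $e$ is the vector of all ones. We write $z=(x,s)$ and $\mu(z)=x^Ts/n$, where $n$ is the number of variables of the problem under discussion.

## 2. Linear programs and line search procedures

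We write a primal-dual pair of linear programs (LP) as
$$xs=0,\qquad x\in x^\circ+\mathcal L,\qquad s\in s^\circ+\mathcal L^\perp,\qquad x,s\ge 0,$$
where $\mathcal L$ is a subspace of $\mathbb R^n$. This is a skew-symmetric horizontal linear complementarity problem in the sense of [10]. Let $\mathcal F$ be the set of points satisfying the last three conditions, and let $\mathcal F^0$ be the set of its positive points. We assume that $\mathcal F^0\neq\emptyset$. By orthogonality, $\mu(\cdot)$ is affine on $\mathcal F$, and
$$x^Ts'+x'^Ts=n\big(\mu(z)+\mu(z')\big),\qquad z,z'\in\mathcal F. \tag{1}$$
For $0<\beta<1$ the wide neighborhood is
$$\mathcal D(\beta)=\mathcal N_\infty^-(1-\beta)=\{z\in\mathcal F^0:\ xs\ge\beta\mu(z)e\}.$$

Given $z\in\mathcal F^0$, $\mu=\mu(z)$ and $\gamma\in[0,1)$, there are unique directions $w^i=(u^i,v^i)\in\mathcal L\times\mathcal L^\perp$ such that $z(\theta)=z+\sum_{i=1}^m\theta^iw^i$ satisfies
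$$x(\theta)s(\theta)=(1-\theta)xs+\gamma\theta\mu e+O(\theta^{m+1}). \tag{2}$$
These are the directions that [10] uses for LP, and $\mu(z(\theta))=(1-(1-\gamma)\theta)\mu$. The corrector has order $m=m_c$ and $\gamma\ge\underline\gamma>0$. The predictor has order $m=m_p$ and $\gamma=0$.

For the predictor at $z\in\mathcal D(\beta)$, inequality (21) of [10] gives $\|\sqrt{s/x}\,u^i\|_2\le\frac12\sqrt{\beta\mu}\,(2\sqrt{n/\beta})^i$. In particular,
$$\|u^i/x\|_\infty\le\big(2\sqrt{n/\beta}\big)^i,\qquad i=1,\dots,m. \tag{3}$$

We need the following description of Algorithm 2 of [10].

- The corrector maximizes $\min_i x_i(\theta)s_i(\theta)/\mu(z(\theta))$ over the acceptable points of a grid. We take the last grid point to be $1$, as suggested in [10].
- The predictor takes the largest $\theta$ with $z(\theta)\in\mathcal D(\beta)$ from a grid $\psi_1<\dots<\psi_J<1$. The points $\psi_1,\dots,\psi_{J-1}$ depend only on $n$ and on the parameters of the algorithm. The last point is $\psi_J=1-\mu^{m_p-\varsigma}$ whenever this exceeds $\psi_{J-1}$, where $\varsigma\in(0,1/2)$ is a parameter.

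Our lower bounds allow much more freedom. Fix $\beta,\underline\gamma\in(0,1)$. A move from $z\in\mathcal D(\beta)$ to $z^+\in\mathcal D(\beta)$ with $\mu(z^+)\le\mu(z)$ is called

- a *corrector step* if $\mu(z^+)\ge\underline\gamma\,\mu(z)$;
- an *arc step of degree $d$* if $z$ and $z^+$ are joined by a polynomial arc of degree at most $d$ contained in $\mathcal D(\beta)$;
- a *jump of order $m$* if $z^+\in z+\operatorname{span}\{w^1,\dots,w^m\}$, where the $w^i$ are the predictor directions at $z$.

The steps may be chosen with full knowledge of the problem and its solution. An iteration of Algorithm 2 is a corrector step followed by a jump of order $m_p$. If the corrector step-length of Algorithm 1 is restricted to $[0,1]$, an iteration of that algorithm is a corrector step followed by an arc step of degree $m_p$.

**Proposition 1.** *Let $z(\theta)$ be the predictor of order one or two at $z\in\mathcal D(\beta)$. If $z^+=z(\theta)\in\mathcal D(\beta)$ for some $\theta\in[0,1)$, then the segment $[z,z^+]$ lies in $\mathcal D(3\beta/4)$.*

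*Proof.* Since $u^1/x+v^1/s=-e$, we have $u^1v^1\le xs/4$. For order two, $su^2+xv^2=-u^1v^1$. For both orders it follows that
$$sx^++xs^+\ge\big(2-\theta-\tfrac14\theta^2\big)xs\ge\tfrac34(2-\theta)xs\ge\tfrac34\beta(\mu+\mu^+)e,$$
where $\mu^+=(1-\theta)\mu$. Hence every product at $\lambda z+(1-\lambda)z^+$ is at least
$$\tfrac34\beta\big(\lambda^2\mu+(1-\lambda)^2\mu^++\lambda(1-\lambda)(\mu+\mu^+)\big)=\tfrac34\beta\big(\lambda\mu+(1-\lambda)\mu^+\big).\qquad∎$$

## 3. A linear program with an oscillating central path

Let $r\ge2$ and $m\ge1$ be integers, let $t\ge2r$ and $c>0$, and put $\lambda_j=t^{-2^{r-j}}$. The problem $H(c)$ is to minimize $c\,b_0$ subject to $a_0=1$ and
$$
\begin{aligned}
&p_j:=a_{j-1}-\lambda_ja_j\ge0,\qquad q_j:=b_{j-1}-\lambda_ja_j\ge0, &&j=1,\dots,r,\\
&b_j=\lambda_j(a_{j-1}+b_{j-1}), &&j=1,\dots,r,\\
&y_k:=a_r+k\,b_r\ge0, &&k=0,\dots,m.
\end{aligned}\tag{4}
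$$
Its vector of variables is $x=(p,q,y)\in\mathbb R^{2r+m+1}$, an injective affine function of the free parameters $b_0,a_1,\dots,a_r$. The constraints $y_0\ge0$ and $p,q\ge0$ force all $a_j$ and $b_j$ to be nonnegative, so the constraints on $y_1,\dots,y_m$ are redundant. The optimal value is $0$, attained when all free parameters vanish.

Write $s=(p^*,q^*,y^*)$ and define
$$a_r^*=\sum_ky_k^*,\qquad b_r^*=\sum_kk\,y_k^*,\qquad a_{j-1}^*=p_j^*+\lambda_jb_j^*,\qquad b_{j-1}^*=q_j^*+\lambda_jb_j^*. \tag{5}$$
For a variation $dx$ of the primal point, telescoping gives
$$s^Tdx=b_0^*\,db_0+\sum_{j=1}^r\big(a_j^*-\lambda_j(p_j^*+q_j^*)\big)\,da_j .$$
Thus the dual equations are
$$b_0^*=c,\qquad a_j^*=\lambda_j(p_j^*+q_j^*),\quad j=1,\dots,r. \tag{6}$$
They have a positive solution: choose $y^*>0$, set $p_j^*=q_j^*=a_j^*/(2\lambda_j)$ for $j=r,\dots,1$, and rescale. A positive primal point is exhibited in the proof of Lemma 1.

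Let $\mu>0$ satisfy
$$|\log_t(\mu/c)|\le2^{r+1}. \tag{7}$$
We define *nominal values* at $\mu$ by
$$A_0=1,\quad B_0=\mu/c,\quad A_j=\lambda_j^{-1}\min\{A_{j-1},B_{j-1}\},\quad B_j=\lambda_j\max\{A_{j-1},B_{j-1}\}.$$
The nominal value $X_i$ of a variable $x_i$ is $A_{j-1}$ for $p_j$, is $B_{j-1}$ for $q_j$, and is $A_r+kB_r$ for $y_k$. With $\rho_j=\log_t(B_j/A_j)$ we have
$$A_jB_j=\mu/c,\qquad \rho_j=|\rho_{j-1}|-2^{r-j+1},\qquad|\rho_j|\le2^{r-j+1}. \tag{8}$$
We record three consequences of (8).

**(a)** At most one index $i$ has $|\rho_i|<1$. Indeed, in that case $|\rho_j|=2^{r-j+1}-|\rho_i|>1$ for all $j>i$.

**(b)** For $j<r$ we have $\rho_j\equiv\pm\rho_0\pmod4$. Hence, if $\operatorname{dist}(\rho_0,4\mathbb Z)\ge1$, then $|\rho_j|\ge1$ for all $j<r$, and $|\rho_r|\le1$.

**(c)** We have $\rho_{r-2}\equiv\pm\rho_0\pmod8$. Hence $\rho_r=2$ if $\rho_0\equiv0\pmod 8$, and $\rho_r=-2$ if $\rho_0\equiv4\pmod8$.

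In the remainder of this section $H(c)$ is either the whole LP or one factor of a direct product of LPs. The total number of variables is $n$, and
$$G=2n^2/\beta .$$

**Lemma 1.** *Let $\mu$ satisfy (7). If $z\in\mathcal F$ and $\mu(z)\le\mu$, then in $H(c)$*
$$a_j\le GA_j,\qquad b_j\le GB_j,\qquad x_i\le\beta GX_i,\qquad s_i\le\beta G\mu/X_i .$$
*If $z\in\mathcal D(\beta)$ and $\mu(z)=\mu$, then also $x_i\ge X_i/G$ and $s_i\ge\mu/(GX_i)$.*

*Proof.* In this proof $x$ and $s$ denote the components belonging to $H(c)$. Weak duality gives $cb_0\le x^Ts\le n\mu$, so $b_0\le nB_0$.

If $a_{j-1}\le KA_{j-1}$ and $b_{j-1}\le KB_{j-1}$, then (4) gives $a_j\le KA_j$ and $b_j\le K(1+t^{-|\rho_{j-1}|})B_j$. By (a), the product of the factors $1+t^{-|\rho_{j-1}|}$ is at most $2(1+1/t)^r<4$. Therefore $a_j\le4nA_j$, $b_j\le4nB_j$ and $x_i\le4nX_i$, and $4n\le\beta G$.

To bound $s$, consider the primal point $x'$ with $b_0'=B_0$ and $a_j'=(1-\frac j{2r})A_j$. By induction $b_j'\ge(1-\frac j{2r})B_j$, and so $x_i'\ge X_i/(2r)$ for all $i$. Moreover,
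$$s^Tx'=s^Tx+c(b_0'-b_0)\le(n+1)\mu .$$
Thus $s_i\le2r(n+1)\mu/X_i\le\beta G\mu/X_i$. The lower bounds follow from the upper bounds and $x_is_i\ge\beta\mu$. ∎

Let $c=1$ and $t>2G^2$. By Lemma 1, on $\mathcal D(\beta)$ the ratio $y_1/y_0$ is within a factor $G^2$ of $1+t^{\rho_r}$. In view of (c), the LP has the following property:
$$(-1)^k(y_1-ty_0)>0\quad\text{whenever } z\in\mathcal D(\beta),\ \ \mu(z)=t^{-4k},\ \ k\in\{0,1,\dots,2^{r-2}\}. \tag{9}$$
We measure progress by the *level* of $z$, defined as the point of $[0,2^r]$ nearest to $-\log_t\mu(z)$.

**Lemma 2.** *Suppose that two variables $y_0,y_1$ of an LP satisfy (9), and that $t\ge1/\underline\gamma$. Then a corrector step raises the level by at most $1$, and an arc step of degree $d$ raises it by less than $4d+8$.*

*Proof.* The first claim is immediate. An arc that raises the level by at least $4d+8$ passes through points with $\mu=t^{-4k}$ for $d+2$ consecutive values of $k$ in the range of (9). The first passage times occur in the order of $k$. The polynomial $y_1-ty_0$ would then change sign $d+1$ times along the arc, although its degree is at most $d$. ∎

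## 4. Exponential complexity

Let $P(r,m,t)$ be the direct product of $H(1)$ and $H(t^2)$. It has $n=4r+2m+2\ge12$ variables, so $G\ge288$. Throughout this section we assume that $t\ge G^7$.

The values of $\rho_0$ in the two factors differ by $2$. Hence, for every $\mu$, at least one factor satisfies $\operatorname{dist}(\rho_0,4\mathbb Z)\ge1$. We first show that the predictor changes $b_r/a_r$ at a definite rate in that factor, wherever in the neighborhood it starts.

**Lemma 3.** *Let $z\in\mathcal D(\beta)$. Consider a factor in which $\mu=\mu(z)$ satisfies (7) and $\operatorname{dist}(\rho_0,4\mathbb Z)\ge1$. Then along the predictor at $z$,*
$$\Delta:=\left|\frac{d}{d\theta}\log\frac{b_r(\theta)}{a_r(\theta)}\Big|_{\theta=0}\right|\ge\frac14 .$$

*Proof.* All quantities in (4) and (5) are positive at $z$. Let $\dot F$ denote the logarithmic derivative of such a quantity at $\theta=0$, and put $\kappa=\dot a_r$. Define
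$$[F]=\dot F-\kappa\ \text{ for primal quantities},\qquad[F]=\dot F+1+\kappa\ \text{ for dual quantities}.$$
By (2) we have $\dot x_i+\dot s_i=-1$, so $[s_i]=-[x_i]$. A homogeneous linear relation $\sum c_iF_i=0$ among primal quantities, or among dual quantities, implies $\sum c_iF_i[F_i]=0$. In particular, the bracket of a nonnegative combination is a convex combination of the brackets of its terms.

Let $E_j$ be the largest absolute value of $[a_j],[b_j],[a_j^*],[b_j^*]$. Since $[a_r]=0$ and $|[b_r]|=\Delta$, we have $|[y_k^*]|=|[y_k]|\le\Delta$, and hence $E_r\le\Delta$. Since $a_0$ and $b_0^*$ are constant, $[a_0]=-\kappa$ and $[b_0^*]=1+\kappa$. Hence $E_0\ge1/2$.

We now compare $E_{j-1}$ with $E_j$. The relation $p_j+q_j=b_j/\lambda_j-2\lambda_ja_j$ and (6) give
$$\big|p_j[p_j]+q_j[q_j]\big|\le(p_j+q_j+4\lambda_ja_j)E_j,\qquad\big|p_j^*[p_j]+q_j^*[q_j]\big|\le(p_j^*+q_j^*)E_j. \tag{10}$$
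By (b), one of $A_{j-1},B_{j-1}$ is at least $t$ times the other. Suppose that $A_{j-1}\ge tB_{j-1}$; the other case is symmetric. Put $\delta=G^2/t\le G^{-5}$. Lemma 1 yields
$$q_j+\lambda_ja_j=b_{j-1}\le\delta p_j,\qquad p_j^*\le\delta q_j^* .$$
Divide the inequalities (10) by $p_j$ and $q_j^*$, respectively. For $M=\max\{|[p_j]|,|[q_j]|\}$ we obtain $M\le\delta M+(1+5\delta)E_j$, and therefore $M\le(1+7\delta)E_j$.

The quantities $a_{j-1},b_{j-1}$ are nonnegative combinations of $p_j,q_j,a_j$. Likewise, $a_{j-1}^*,b_{j-1}^*$ are nonnegative combinations of $p_j^*,q_j^*,b_j^*$. Thus $E_{j-1}\le(1+7\delta)E_j$, and
$$\tfrac12\le E_0\le(1+7\delta)^r\Delta\le2\Delta.\qquad∎$$

The next proposition is the main estimate. The new point need not belong to any neighborhood, and its primal part is unrestricted.

**Proposition 2.** *In $P(r,m,t)$, let $z\in\mathcal D(\beta)$ with $\mu=\mu(z)\le1$, and suppose that $\mu':=t^{-4m-8}\mu\ge t^{-2^r}$. Let $v^1,\dots,v^m$ be the dual predictor directions at $z$. Then every $\hat z\in\mathcal F$ with $\hat s\in s+\operatorname{span}\{v^1,\dots,v^m\}$ satisfies $\mu(\hat z)>\mu'$.*

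*Proof.* Both $\mu$ and $\mu'$ satisfy (7) in both factors. We work in a factor to which Lemma 3 applies. Write $\hat s=s+\sum_{i=1}^mc_iv^i$, and define a linear functional on power series by
$$\Lambda\Big(\sum_{i\ge0}F_i\theta^i\Big)=F_0+\sum_{i=1}^mc_iF_i .$$
Then $\Lambda(1)=1$ and $\hat y_k^*=\Lambda(y_k^*(\theta))$. No bound on the $c_i$ is assumed.

**The new multipliers are values of one polynomial.** Put
$$\alpha(\theta)=\frac{a_r(\theta)}{a_r},\qquad\zeta(\theta)=\frac{b_r(\theta)}{b_r\,\alpha(\theta)}-1,\qquad\phi(\theta)=\frac{\alpha(\theta)}{1-\theta},\qquad\omega_k=\frac{kb_r}{a_r+kb_r}\in[0,1).$$
Then $\zeta(0)=0$ and $y_k(\theta)/y_k=\alpha(\theta)(1+\omega_k\zeta(\theta))$. By (2),
$$\frac{y_k^*(\theta)}{y_k^*}=\frac1{\phi(\theta)}\sum_{j=0}^m\big(-\omega_k\zeta(\theta)\big)^j+O(\theta^{m+1}).$$
Applying $\Lambda$ gives
$$\frac{\hat y_k^*}{y_k^*}=\sum_{j=0}^mM_j(-\omega_k)^j,\quad k=0,\dots,m,\qquad\text{where }M_j=\Lambda(\zeta^j/\phi). \tag{11}$$

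**Interpolation.** We have
$$a_r=y_0,\qquad b_r=\lambda_r(p_r+q_r+2\lambda_ry_0). \tag{12}$$
By Lemma 1, $a_r$ and $b_r$ are therefore within a factor $G$ of $A_r$ and $B_r$. By (b), the ratio $h=b_r/a_r$ lies between $1/(G^2t)$ and $G^2t$. For $k\ne l$ it follows that
$$|\omega_k-\omega_l|\ge\frac h{(1+mh)^2}\ge\frac1{(m+1)^2G^2t}\ge\frac2{G^3t}.$$
Hence the absolute values of the coefficients of each Lagrange polynomial for the nodes $\omega_0,\dots,\omega_m$ sum to at most $(G^3t)^m$. From (11) we deduce that
$$\sum_{j=0}^m|M_j|\le(m+1)(G^3t)^m\max_k\frac{\hat y_k^*}{y_k^*}. \tag{13}$$

**The polynomial is not small.** We expand $\phi$ in powers of $\zeta$. By (3) and (12), the coefficients of $\theta^i$ in $\alpha(\theta)$ and $b_r(\theta)/b_r$ are at most $(G/4)^i$ in absolute value. On the complex disc $|\theta|\le1/G$ both functions are thus within $1/3$ of $1$, so that $|\zeta|\le1$ and $|\phi|\le2$ there.

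The Taylor coefficients of $\zeta$ consequently satisfy $|\zeta_i|\le G^i$, and $|\zeta_1|\ge1/4$ by Lemma 3. On the circle $|\theta|=R:=1/(16G^2)$ we obtain
$$|\zeta(\theta)-\zeta_1\theta|\le2G^2R^2=R/8,\qquad|\zeta_1\theta|\ge R/4 .$$
By Rouché's theorem, for $|\xi|<R/8$ the equation $\zeta(\theta)=\xi$ has exactly one root $\theta(\xi)$ inside this circle. The root is simple, so it depends holomorphically on $\xi$. Since $R/8>G^{-3}$, Cauchy's estimate for $\phi(\theta(\xi))$ gives
$$\phi=\sum_{j\ge0}\phi_j\zeta^j,\qquad|\phi_j|\le2G^{3j}.$$
Divide this identity by $\phi$ and apply $\Lambda$. The terms with $j>m$ vanish, and (13) yields
$$1=\sum_{j=0}^m\phi_jM_j\le2(m+1)(G^6t)^m\max_k\frac{\hat y_k^*}{y_k^*}\le t^{2m}\max_k\frac{\hat y_k^*}{y_k^*}. \tag{14}$$

**Bounding the decrease of the gap.** By (8), the nominal value of $y_k$ at $\mu$ is within a factor $t$ of $(k+1)\sqrt{\mu/c}$, and the same holds at $\mu'$. Suppose that $\mu(\hat z)\le\mu'$. Applying Lemma 1 to $\hat z$ at $\mu'$ and to $z$ at $\mu$, we get for every $k$
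$$\frac{\hat y_k^*}{y_k^*}\le G^2t^2\sqrt{\mu'/\mu}=G^2t^{-2m-2}<t^{-2m}.$$
This contradicts (14). ∎

**Theorem 1.** *Let $\beta,\underline\gamma\in(0,1)$, $r\ge2$, $m\ge1$, $n=4r+2m+2$ and $t\ge\max\{(2n^2/\beta)^7,1/\underline\gamma\}$. In $P(r,m,t)$, start at any $z^0\in\mathcal D(\beta)$ with $\mu(z^0)=1$. Consider any sequence of corrector steps, arc steps of degree $m$ and jumps of order $m$. If $t^{-2^r}\le\varepsilon<1$, then the sequence needs at least*
$$\frac{\log(1/\varepsilon)}{(4m+8)\log t}$$
*steps to reach $\mu\le\varepsilon$. For $\varepsilon=t^{-2^r}$ this number is $2^{(n-2m-2)/4}/(4m+8)$.*

*Proof.* The level starts at $0$ and must reach $\log_t(1/\varepsilon)$. The factor $H(1)$ provides (9). By Lemma 2 and Proposition 2, every step raises the level by less than $4m+8$. ∎

Fix $\beta$ and $\underline\gamma$, and let $t$ be the least admissible integer. Then $\log t=O(\log n)$, and the problem in the form (4) has rational data of bit-length $O(2^r\log n+n^2)$. The choice $r=m$ gives the following result.

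**Corollary 1.** *Fix $\beta$ and $\underline\gamma$. For every $n=6m+2$ with $m\ge2$ there is a rational LP with $n$ variables on which Algorithm 2 of [10], started with $\mu=1$, needs*
$$\Omega\big(\log(1/\varepsilon)/(n\log n)\big)$$
*iterations to reach $\mu\le\varepsilon$, for $0<\log(1/\varepsilon)\le2^m$. This holds for every $m_c$, every $m_p\le m$, and all line search grids in $[0,1]$.*

Thus, although the algorithm converges superlinearly, the factor $\log(1/\varepsilon)$ in its iteration bound cannot be replaced by a smaller power, whatever polynomial in $n$ replaces $\sqrt n$.

The range of $m$ in Theorem 1 is optimal up to a factor of two. To see this, let the affine hull of the central path of an LP have dimension $k\le n$. In coordinates on this hull, the components of the tangent vector are $k$ linearly independent analytic functions of $\mu$. Their Wronskian therefore vanishes only on a discrete set. At every other central point, $z+\operatorname{span}\{w^1,\dots,w^k\}$ contains the whole central path. So if $m\ge n$, one corrector step and one jump reach any prescribed gap.

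## 5. Jumps of order three

We now show that Lemma 2 has no counterpart for cubic predictors. We will prescribe the predictor one coordinate at a time, and then find a subspace $\mathcal L$ that produces it.

Let $|\eta|<1/4$. An *$\eta$-pair* consists of two scalar polynomials
$$\mathsf x(\sigma)=1+u_1\sigma+u_2\sigma^2+u_3\sigma^3,\qquad\mathsf s(\sigma)=1+v_1\sigma+v_2\sigma^2+v_3\sigma^3$$
such that
$$\mathsf x(\sigma)\mathsf s(\sigma)=1-(1-\eta)\sigma+O(\sigma^4),\qquad\mathsf x(1)\mathsf s(1)=\eta. \tag{15}$$
Given $|u_1|<1/4$ and numbers $\xi,\xi'$ with $\xi\xi'=\eta$, there is exactly one $\eta$-pair with this $u_1$ and with $\mathsf x(1)=\xi$, $\mathsf s(1)=\xi'$. Comparing coefficients, it is given by
$$
\begin{aligned}
&v_1=\eta-1-u_1,\qquad u_2=\frac{\xi+\xi'-1-\eta+u_1v_1(1-u_1)}{u_1-v_1},\qquad v_2=-u_2-u_1v_1,\\
&u_3=\xi-1-u_1-u_2,\qquad v_3=\xi'-1-v_1-v_2 .
\end{aligned}\tag{16}
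$$
The denominator exceeds $1/4$. We call the pair *regular* if $\pi=(u_1,\xi)$ belongs to $\Pi=(-\frac14,\frac14)\times(\frac12,2)$.

The *signature* of a pair is the $3\times3$ matrix $S=uv^T+vu^T$. By (15) it lies in the five-dimensional space
$$\mathcal S=\Big\{S=S^T:\ \sum_{i+j\ge4}S_{ij}=0\Big\}.$$
For regular pairs it is a smooth function $S(\pi,\eta)$.

**Lemma 4.** *There are absolute constants $C_0$ and $\eta_0\in(0,1/4)$ such that the following hold for $0<\eta\le\eta_0$.*

*(i) Every $Y\in\mathcal S$ is the sum of the signatures of at most $C_0(1+\|Y\|)$ regular $\eta$-pairs, repetitions allowed.*

*(ii) There are three regular $\eta$-pairs whose vectors $v$ form a matrix with an inverse of norm at most $C_0$.*

*Proof.* First let $\eta=0$. For small scalars $p,q$ there is a regular pair with $\mathsf s=(1-\sigma)(1+p\sigma+q\sigma^2)$, namely
$$u=(-p,\ p^2-q,\ 2pq-p^3),\qquad v=(p-1,\ q-p,\ -q).$$
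For small $h>0$, the choices $(p,q)=(0,0),(h,0),(0,h)$ give independent vectors $v$. Claim (ii) follows by continuity in $\eta$.

The following five expressions are linear coordinates of the signature in $\mathcal S$:
$$
\begin{aligned}
F_1&=u_1v_1=p-p^2,\\
F_2&=u_1v_2+u_2v_1=q-2pq+p^3,\\
F_3&=u_2v_2=pq-p^3+p^2q-q^2,\\
F_4&=u_1v_3+u_2v_2+u_3v_1=3p^2q-p^4-q^2,\\
F_5&=u_3v_3=p^3q-2pq^2 .
\end{aligned}
$$
Replace $(p,q)$ by $(hp,h^2q)$. As $h\downarrow0$, the quotients $F_k/h^k$ tend respectively to
$$p,\qquad q,\qquad pq-p^3,\qquad3p^2q-p^4-q^2,\qquad p^3q-2pq^2 .$$
Each of these polynomials takes both signs. By considering the first nonzero coefficient of a combination of $F_1,\dots,F_5$, we conclude that *every nonzero linear functional on $\mathcal S$ takes both signs on $S(\Pi,0)$*. We use this fact twice.

First, by separation, $0$ is interior to the convex hull of finitely many points $S(\pi_i,0)$. For small $\eta$ the convex hull of the points $S(\pi_i,\eta)$ then contains a fixed ball about $0$. Every $Y\in\mathcal S$ is thus a nonnegative combination of these points with coefficient sum at most $C_1\|Y\|$. Rounding the coefficients down, we find a sum of at most $C_1\|Y\|$ signatures within distance $C_2$ of $Y$. Here $C_1$ and $C_2$ are absolute constants.

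Second, no nonzero functional is constant on $S(\Pi,0)$. Since $\Pi$ is connected, the partial derivatives of $S(\cdot,0)$, taken over all points of $\Pi$, span $\mathcal S$. The map $(\pi^1,\dots,\pi^5)\mapsto\sum_iS(\pi^i,0)$ therefore has a surjective derivative at some point. By the implicit function theorem there is a fixed ball in $\mathcal S$, with center $Y_0$ and radius $\delta>0$, whose points are sums of five signatures of regular $\eta$-pairs for every small $\eta$.

Fix an integer $M>C_2/\delta$, and apply the first construction to $Y-MY_0$. It leaves an error $E$ with $\|E\|\le C_2$. The remainder $MY_0+E=M(Y_0+E/M)$ is a sum of $5M$ signatures. This proves (i). ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let an LP with $\nu$ variables have central path $z^c(\mu)$, and let $0<\eta\le\eta_0$. Then there is an LP with real data, $N$ variables, $\nu<N\le C\nu$, and subspace $\widetilde{\mathcal L}$, such that:*

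*(i) the predictor of order three at its central point with gap $1$ passes, at $\theta=1-\eta$, through its central point with gap $\eta$;*

*(ii) for every $\beta\in(0,1)$, each of its points $\tilde z\in\mathcal D(\beta)$ with $\mu=\mu(\tilde z)\in[\eta,1]$ satisfies*
$$\frac\beta{C\nu^4}\le\frac{\tilde x_i}{x_i^c(\mu)}\le C\nu^4,\qquad i=1,\dots,\nu;$$

*(iii) the last unit vector belongs to $\widetilde{\mathcal L}$.*

*Proof.* **Scaling.** A scaling $(x_i,s_i)\mapsto(d_ix_i,s_i/d_i)$ with $d_i>0$ preserves products and commutes with the predictor. We may therefore scale the given problem and undo the scaling at the end.

First scale so that $z^c(1)=(e,e)$. By (1), all components of $z^c(\mu)$ are then at most $2\nu$ for $\mu\le1$. If $x_i^c(\eta)$ or $s_i^c(\eta)$ exceeds $1$, rescale coordinate $i$ so that this value becomes $1$. Its partner then becomes $\eta$. We now have
$$x^c(\eta),\,s^c(\eta)\le e,\qquad x^c(\mu),\,s^c(\mu)\le4\nu^2e\quad(\eta\le\mu\le1). \tag{17}$$

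**Construction.** We make a list of $\eta$-pairs as follows.

1. For $i=1,\dots,\nu$, take the pair with $u_1=0$, $\xi=x_i^c(\eta)$ and $\xi'=s_i^c(\eta)$. By (16) and (17) its coefficients are bounded by an absolute constant.
2. Add the three pairs of Lemma 4(ii). We call them *anchors*.
3. By Lemma 4(i), add $O(\nu)$ regular pairs so that all signatures sum to zero.
4. For each pair $(\mathsf x,\mathsf s)$ listed so far, add its mirror image $(\mathsf s,\mathsf x)$.
5. Add the pair $(1-(1-\eta)\sigma,\ 1)$, which has $v=0$.

The list has length $N=O(\nu)$. Let $U,V\in\mathbb R^{N\times3}$ have the vectors $u$ and $v$ of the pairs as their rows. A pair and its mirror image together contribute the signature of the pair to $U^TV$. Hence $U^TV=0$.

Let $\mathcal L$ be the subspace of the given problem. Extend each $d\in\mathcal L$ to $\hat d\in\mathbb R^N$ by choosing its three anchor entries so that $V^T\hat d=0$, and setting the other new entries to zero. Similarly, extend each $g\in\mathcal L^\perp$ to $\check g$ with $U^T\check g=0$, using the three mirrored anchors. Both extensions are linear. By Lemma 4(ii), their new entries are $O(\|d\|_1)$ and $O(\|g\|_1)$. These entries have disjoint supports, so $\hat d^T\check g=d^Tg=0$.

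Let $\widetilde{\mathcal L}$ be spanned by the columns of $U$, the vectors $\hat d$ and the last unit vector. Then $\widetilde{\mathcal L}^\perp$ contains the columns of $V$ and the vectors $\check g$. The new LP is defined by $\tilde x\in e+\widetilde{\mathcal L}$ and $\tilde s\in e+\widetilde{\mathcal L}^\perp$. It satisfies (iii).

**Proof of (i).** Substitute $\sigma=\theta/(1-\eta)$ in all the pairs. This gives a cubic arc starting at $(e,e)$ whose directions lie in $\widetilde{\mathcal L}\times\widetilde{\mathcal L}^\perp$. By (15) it satisfies (2) with $\gamma=0$, so it is the predictor. Its value $\tilde z^1$ at $\theta=1-\eta$ is positive, and all its products equal $\eta$.

**Proof of (ii).** Put $d=x^c(\mu)-x^c(\eta)$, $g=s^c(\mu)-s^c(\eta)$ and $z'=\tilde z^1+h(\hat d,\check g)$. By (17) we can take $h=1/(C_3\nu^3)$, with an absolute constant $C_3\ge1$, so that the new entries of $h\hat d$ and $h\check g$ are at most $1/2$ in absolute value. They are added to entries of $\tilde z^1$ that exceed $1/2$, because the anchors are regular.

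On the first $\nu$ coordinates, $z'$ equals $hz^c(\mu)+(1-h)z^c(\eta)$, and its products sum to at most $\nu\mu$. Every other coordinate is positive and has product at most $2\eta$. Thus $z'$ is feasible and $\mu(z')\le2\mu$. By (1),
$$\tilde x^Ts'+x'^T\tilde s\le3N\mu .$$
For $i\le\nu$ we have $s_i'\ge h\mu/x_i^c(\mu)$ and $x_i'\ge hx_i^c(\mu)$. Therefore
$$\tilde x_i\le\frac{3N}h\,x_i^c(\mu),\qquad\tilde x_i\ge\frac{\beta\mu}{\tilde s_i}\ge\frac{\beta h}{3N}\,x_i^c(\mu).$$
Since $N/h=O(\nu^4)$, this proves (ii). ∎

**Theorem 3.** *Fix the parameters of Algorithm 2 of [10], with $m_p=3$, any $m_c$, a corrector grid ending at $1$, and $\gamma\ge\beta$ in the first corrector. For every $r\ge2$ there are an LP with real data and $N=O(r)$ variables, a point $z^0\in\mathcal D(\beta)$ and a number $\varepsilon>0$ such that:*

*(i) Algorithm 2, started at $z^0$, reaches $\mu\le\varepsilon$ in one iteration;*

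*(ii) for every $d\ge1$, every sequence of corrector steps and arc steps of degree $d$ from $z^0$ needs at least $2^r/(4d+8)$ steps to reach $\mu\le\varepsilon$.*

*Proof.* Apply Theorem 2 to $H(1)$ with $m=1$, so that $\nu=2r+2$, and with $\eta=t^{-2^r}$. We take $t$ large, and in particular $\eta\le\eta_0$ and $t\ge1/\underline\gamma$.

Consider a point of $\mathcal D(\beta)$ in the new problem with gap in $[\eta,1]$. By Theorem 2(ii) and Lemma 1, its ratio $y_1/y_0$ differs from $1+t^{\rho_r}$ by a factor bounded independently of $t$. By (c), the new problem satisfies (9) when $t$ is large.

Let $\bar z$ be its central point with gap $1$. Using Theorem 2(iii), obtain $z^0$ from $\bar z$ by increasing the last primal variable until $\mu(z^0)=1/\gamma$. All products at $z^0$ are at least $1\ge\beta/\gamma$, so $z^0\in\mathcal D(\beta)$. The level of $z^0$ is $0$, and Lemma 2 gives (ii) with $\varepsilon=\eta$.

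The corrector at $z^0$ has $u^1=\bar x-x^0$ and $v^1=0$, and all its higher directions vanish. Along it, the least product equals $1$ and the gap decreases strictly to $1$ as $\theta$ goes from $0$ to $1$. The corrector line search therefore returns $\theta=1$, that is, the point $\bar z$.

Finally, multiply the objective, and hence $s$, $\mu$ and $\varepsilon$, by $\bar\mu=\eta^{1/(3-\varsigma)}$. This affects neither (ii) nor the corrector step-length. The grid point $\psi_{J-1}<1$ depends only on the parameters and on $N\le C\nu$. For large $t$ we thus have $1-\eta>\psi_{J-1}$, so the last predictor grid point is $1-\bar\mu^{3-\varsigma}=1-\eta$. By Theorem 2(i) this step-length gives the central point with gap $\bar\mu\eta=\varepsilon$, and the line search accepts it. ∎

By taking $t$ larger still, we can make (ii) hold for steps in any prescribed wider neighborhood $\mathcal D(\beta')$ with $0<\beta'<\beta$. Together with Proposition 1, this shows that three is the least order at which a Taylor predictor can escape the straight line lower bounds.

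## 6. Conclusions

Testing only the trial points of a line search changes what a higher order method can do. A cubic predictor can cross, in one step, a part of the central path that takes exponentially many segments to follow. Straight line complexity is therefore not a lower bound for Algorithm 2 of [10].

The worst case is still exponential. Redundant constraints prevent long jumps from every point of the wide neighborhood, over an exponentially long range of $\log(1/\mu)$. They do so against a complete search over the span of $m$ predictor directions, for $m$ up to any fixed fraction of $n$ below one half.

We have not treated corrector jumps that reduce the gap by more than a fixed factor, which step-lengths greater than one could produce. We also leave open the orders between about $n/2$ and $n$ in Theorem 1, and the extension of Theorem 2 to Taylor predictors of order greater than three.
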